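# The Critical Penalty for Linear Model Selection When Predictors Depend on Past Responses

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how large the penalty in penalized least squares must be for consistent model selection when bounded predictors may depend on past responses. The critical multiple of $\log n$ is found exactly. It depends on the errors only through the efficiency of least squares, and it gives the Hausdorff dimension of the set of parameters at which a given penalty can fail.

Key Words: Adaptive design; BIC; Fisher information; Hausdorff dimension; Linear Model.

## 1 Introduction

Suppose that responses are generated one at a time by

$$y_t=x_{t1}\beta_1+\dots+x_{tr}\beta_r+e_t,\qquad t=1,2,\dots,\tag{1}$$

where the $e_t$ are independent and identically distributed with mean 0 and variance $\sigma^2>0$. Here $r\ge1$ and $\beta$ belongs to $B=\{\beta\in\mathbb R^r:\beta_r\ne0\}$. A *design* is a rule that specifies each predictor $x_{tj}$, $j\ge 1$, as a measurable function of $y_1,\dots,y_{t-1}$ and of a random element $\xi$ independent of the errors. Neither the rule nor the law of $\xi$ may depend on $\beta$. We write $P_\beta$ for the law of the data.

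At time $n$ the candidate models are $\{1,\dots,k\}$, $1\le k\le p_n$. The sequence $p_n$ is nondecreasing with limit $p\in(r,\infty]$, and $p_n\log n/n\to0$. Let $\mathbf X_n$ be the $n\times p_n$ design matrix, $\mathbf M_n(k)$ the projection onto the first $k$ predictors, and $RSS_n(k)$ the corresponding residual sum of squares. The selected order $\hat k_n$ minimizes

$$T_n(k)=\frac1nRSS_n(k)+\frac{\lambda_nk\hat\sigma^2}{n},\qquad \hat\sigma^2=\frac{RSS_n(p_n)}{n-p_n},\tag{2}$$

where $\lambda_n\ge0$. The choice $\lambda_n=\log n$ corresponds to BIC (Schwarz, 1978). The selection is consistent at $\beta$ if $P_\beta(\hat k_n=r)\to1$.

Zhao and Kulasekera (2006) prove that, with a finite fourth error moment, every $\lambda_n\to\infty$ prevents overfitting. They mention past responses as possible predictors, but their calculations treat the projections as nonrandom. We ask what penalty is needed when the predictors do depend on the past, and which feature of the error distribution then matters.

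The order of magnitude is known. Lai and Wei (1982) bound the fitted noise by a multiple of the logarithm of the largest eigenvalue of $\mathbf X_n'\mathbf X_n$, and Pötscher (1989) obtains consistency for penalties that dominate this logarithm. Abbasi-Yadkori, Pál and Szepesvári (2011) give a finite sample bound in terms of the determinant. Khamaru et al. (2021), Lattimore (2023) and Whitehouse, Wu and Ramdas (2023) show that the order $k\log n$ can occur in the worst case. For normal errors, a different literature proves convergence of least squares at almost every parameter (Sternby, 1977; Kumar, 1990), and the exceptional set can be nonempty (Nassiri-Toussi and Ren, 1994). These results do not tell us on how large a set of parameters one design can defeat a given penalty.

We answer this in terms of

$$\eta=\frac1{\sigma^2\mathcal I}\in[0,1],$$

where $\mathcal I$ is the Fisher information of the errors for location. Thus $\eta$ is the asymptotic efficiency of least squares, and $\eta=1$ only for normal errors. Suppose, for instance, that $p_n\to\infty$ and that the design is bounded and satisfies the condition of Lai and Wei for consistent estimation. Then the critical penalty for consistency outside a set of $s$-dimensional measure zero is

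$$\max\{1,\ r-\eta s\}\,\log n,\qquad 0\le s\le r.\tag{3}$$

We also find the constant for finite $p$ and for better conditioned designs. One consequence is that, with Laplace errors and three true predictors, a single bounded spurious predictor can make BIC overfit with probability tending to one at every $\beta$.

Our proofs use several earlier ideas. The recursion for the fitted noise is that of Lai and Wei (1982); see Wei (1992) for its relation to prediction errors and selection. Our lower bound on accumulated prediction error adapts the coding argument of Rissanen (1986); see also Barron and Hengartner (1998). Our unfavorable designs modify the example of Lai and Wei (1982), which feeds back the running mean of the errors. Their rule requires knowledge of the parameter. The constant in (3) measures how well it can be imitated without that knowledge.

## 2 Main Results

We set $\mathcal I=\int f'^2/f$ if the errors have an absolutely continuous density $f$, and $\mathcal I=\infty$ otherwise. Fix a number $a\in[0,1)$. The following assumptions are used.

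**Assumption 1.** $E(e_1^4)<\infty$.

**Assumption 2.** $|x_{tj}|\le1$ for all $t,j$, and the smallest eigenvalue $\gamma_n$ of $\mathbf X_n'\mathbf X_n$ satisfies $\gamma_n/(n^a\log n)\to\infty$ almost surely under each $P_\beta$.

For $a=0$ this is the Lai–Wei condition, with the largest eigenvalue replaced by its polynomial upper bound. For $\lambda_n=O(\log n)$ it implies the separation condition (9) of Zhao and Kulasekera (2006).

**Assumption 3.** If $\mathcal I<\infty$, then $f$ is positive and
$$|\log f(z+\delta)-\log f(z)|\le|\delta|\,g(z)\qquad\text{for all } z \text{ and } |\delta|\le1,$$
where $Eg(e_1)^2<\infty$.

This holds for the normal, Laplace, logistic and Student laws. It places no restriction on laws with $\mathcal I=\infty$, such as the uniform and all discrete laws.

Let $\mathbf e=(e_1,\dots,e_n)'$ and $Q_n(k)=\mathbf e'\mathbf M_n(k)\mathbf e/\sigma^2$. Let $\mathcal H^s$ be $s$-dimensional Hausdorff measure on $\mathbb R^r$. An $\mathcal H^0$-null set is empty, and an $\mathcal H^r$-null set is a Lebesgue null set. For $0\le s\le r$ and integers $r<k\le p$, define

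$$\Gamma_k(s)=(1-a)(k-1)-\eta\,(s-ar)_+,\qquad c^*(s)=\sup_{r<k\le p}\frac{\Gamma_k(s)}{k-r}.\tag{4}$$

The theorem rests on three lemmas, which are proved in the Appendix. The first handles underfitting and very large models.

**Lemma 1.** *Under Assumptions 1 and 2, for every $\beta\in B$, almost surely,*
$$\limsup_n\max_{k\le p_n}\frac{Q_n(k)}{k\log n}\le1-a\qquad\text{and}\qquad\hat\sigma^2\to\sigma^2 .$$
*If $\lambda_n=O(\log n)$, then almost surely $\hat k_n\ge r$ for all large $n$.*

The second gives the sharp bound for a fixed model.

**Lemma 2.** *Let Assumptions 1, 2 and 3 hold, and fix $r<k\le p$ and $s\in[0,r]$. For all $\beta\in B$ outside an $\mathcal H^s$-null set, almost surely,*
$$\limsup_n Q_n(k)/\log n\le\Gamma_k(s).$$

The third shows that one predictor can account for the whole of this bound.

**Lemma 3.** *Let Assumption 1 hold, and fix $r<k\le p$, $s\in[0,r]$ and $\Gamma<\Gamma_k(s)$. There are a design satisfying Assumption 2, a sequence $n_i\to\infty$, and a nonempty set $S\subset B$ of Hausdorff dimension at least $s$, such that*

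$$P_\beta\big(Q_{n_i}(k)-Q_{n_i}(k-1)>\Gamma\log n_i\big)\to1\qquad\text{for all }\beta\in S.\tag{5}$$

*All predictors except the $k$th are nonrandom. If $s=r$, one can take $S=B$. If $s=r$ and $a=0$, one can in addition take $n_i=i$.*

Combining these, we obtain the main result.

**Theorem 4.** *Let Assumptions 1 and 3 hold, let $\lambda_n=O(\log n)$, and let $0\le s\le r$.*

*(i) Suppose that $\liminf\lambda_n/\log n>c^*(s)$. Then for every design satisfying Assumption 2, and all $\beta\in B$ outside an $\mathcal H^s$-null set,*
$$P_\beta(\hat k_n=r\text{ for all large }n)=1 .$$

*(ii) Suppose that $\limsup\lambda_n/\log n<c^*(s)$. Then for some design satisfying Assumption 2, and all $\beta$ in a set of positive $\mathcal H^s$-measure,*
$$\limsup_nP_\beta(\hat k_n>r)=1 .$$
*For $s=r$ this set can be all of $B$. For $s=r$ and $a=0$ the upper limit can moreover be replaced by a limit.*

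Since

$$\frac{\Gamma_k(s)}{k-r}=1-a+\frac{\Gamma_{r+1}(s)-(1-a)}{k-r},\tag{6}$$

the supremum in (4) is decided by the smallest or the largest overfitted models. In particular, for $p=\infty$,

$$c^*(s)=\max\{1-a,\ (1-a)r-\eta(s-ar)_+\},$$

which gives (3) when $a=0$.

Now let $a=0$, and let either $c>1$, or $c=1$ and $p<\infty$. By (6), $c^*(s)-c$ has the same sign as $r-\eta s-c$. Theorem 4 then yields the following.

**Corollary 5.** *Let Assumptions 1 and 3 hold, let $\lambda_n=c\log n$ with $c$ as above, and consider all designs satisfying Assumption 2 with $a=0$.*

*(a) If $c>r$, the selection is consistent for every design and every $\beta\in B$.*

*(b) If $r(1-\eta)<c<r$, the supremum over designs of the Hausdorff dimension of the set of $\beta$ at which the selection is inconsistent equals $(r-c)/\eta$.*

*(c) If $c<r(1-\eta)$, there is a design for which $P_\beta(\hat k_n>r)\to1$ at every $\beta\in B$.*

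**Example 1.** Take BIC with $p<\infty$, $a=0$ and normal errors. For $r\ge2$ the failure set is always Lebesgue null, and the supremum of its dimension is $r-1$. Raising the penalty to $c\log n$, with $1<c<r$, lowers this to $r-c$. The penalty constant is thus the codimension of the failure set in the worst case.

**Example 2.** Take BIC with $p<\infty$, $a=0$ and nonnormal errors. If $r(1-\eta)<1$, BIC is consistent almost everywhere for every design. If $r(1-\eta)>1$, some design makes it fail everywhere.

| Errors | $\eta$ | BIC can fail at every $\beta$ for |
|---|---|---|
| Uniform or discrete | $0$ | $r\ge2$ |
| Laplace | $1/2$ | $r\ge3$ |
| Student $t_5$ | $4/5$ | $r\ge6$ |
| Logistic | $9/\pi^2$ | $r\ge12$ |

In the design that does this, the true predictors are the indicators of $r$ groups. The spurious predictor feeds back the difference between a nearly efficient location estimate and the sample mean of the current group.

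**Remark 1.** Theorem 7 of Zhao and Kulasekera (2006) therefore does not extend to predictors that depend on past responses. Since $c^*(0)\ge(1-a)r$, no $\lambda_n=O(\log n)$ works for all $r$. For nonnormal errors this remains true when Lebesgue null sets are ignored, because $c^*(r)\ge(1-a)(1-\eta)r$. A penalty that is nonlinear in $k$, as in their Corollary 5, does work. If $\lambda_nk$ in (2) is replaced by $k^2\log n$, then Lemma 1 and its proof give strong consistency at every $\beta$, because $k^2-r^2\ge3k/2$ for $k>r$.

**Remark 2.** Lin et al. (2023) show that the cost of adaptivity is governed by the number of adaptive predictors when the other predictors are drawn afresh, independently of them. Lemma 3 shows that this fails when the other predictors are fixed in advance. One adaptive predictor can then have a squared $t$-statistic of order $k\log n$.

**Remark 3.** We do not treat the boundary case $\lambda_n/\log n\to c^*(s)$. Assumption 3 is needed only in part (i) of Theorem 4, and only when $\eta(s-ar)_+>0$. We do not know whether it can be removed there.

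## 3 Appendix

By rescaling we take $\sigma=1$, and we put $\tau=E(e_1^4)$. Inequalities between symmetric matrices refer to the positive semidefinite order, and $K$ denotes a constant that may change from line to line.

Fix $0<\varepsilon<(1-a)/4$. The letter $L$ runs through the numbers $(1+\varepsilon)^i$, $i\ge 1$, so that $\sum1/L<\infty$. The *block* of $L$ is $\{n:L\le\log n<(1+\varepsilon)L\}$. Constants implied by $O(\varepsilon)$ are nonrandom and do not depend on $\varepsilon$.

We use the inequality of Dubins and Savage (1965). If $M_n$ is a square integrable martingale with $M_0=0$ and predictable variation $\langle M\rangle_n$, then for $\alpha,x>0$,

$$P\big(M_n\ge\alpha\langle M\rangle_n+x\text{ for some }n\big)\le\frac1{1+\alpha x}.\tag{7}$$

Fix $k$, and let $\mathbf x_t=(x_{t1},\dots,x_{tk})'$ and $V_n=\sum_{t\le n}\mathbf x_t\mathbf x_t'$. Given a nonrandom matrix $\Lambda\ge\mathbf I$ and a nonrandom vector $U_0$, define

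$$G_n=\Lambda+V_n,\qquad U_n=U_0+\sum_{t\le n}\mathbf x_te_t,\qquad q_n=U_n'G_n^{-1}U_n,$$

$$h_t=\mathbf x_t'G_t^{-1}\mathbf x_t,\qquad\delta_t=\mathbf x_t'G_{t-1}^{-1}U_{t-1},\qquad H_n=\sum_{t\le n}h_t,\qquad R_n=\sum_{t\le n}(1-h_t)\delta_t^2 .$$

The triangle inequality for the norm defined by $G_n^{-1}$ gives

$$q_n\le2Q_n(k)+2q_0,\qquad\text{and}\qquad Q_n(k)\le(1+\theta)(\sqrt{q_n}+\sqrt{q_0})^2\ \text{ if }\Lambda\le\theta V_n.\tag{8}$$

Since $1-h_t=\det G_{t-1}/\det G_t$, we have

$$H_n\le\log\det G_n-\log\det\Lambda.\tag{9}$$

The rank one update formula for $G_t^{-1}$ gives

$$q_t-q_{t-1}=h_t-(1-h_t)\delta_t^2+\big\{h_t(e_t^2-1)+2(1-h_t)\delta_te_t\big\}.$$

The term in braces is a martingale difference with conditional variance at most $8\tau\{h_t+(1-h_t)\delta_t^2\}$. By (7), with probability at least $1-8\tau/(\varepsilon x)$,

$$q_n\le q_0+(1+\varepsilon)H_n-(1-\varepsilon)R_n+x\qquad\text{for all }n.\tag{10}$$

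### Proof of Lemma 1

Let $\mathcal K$ be the set of integers of the form $\lfloor(1+\varepsilon)^i\rfloor$. Then $\sum_{k\in\mathcal K}1/k<\infty$. For $k\in\mathcal K$, apply (10) with $\Lambda=e^{aL}\mathbf I$, $U_0=0$ and $x=\varepsilon kL$. The exceptional probabilities are summable over $k$ and $L$. By (9) and Hadamard's inequality, $H_n\le k\log(1+ne^{-aL})$. Hence almost surely, for all large $L$,

$$q_n\le(1-a+O(\varepsilon))\,kL$$

uniformly over $k\in\mathcal K$ and $n$ in the block.

Now $q_n=\max_u(2u'U_n-u'G_nu)$ is nondecreasing in $k$, and every interval $[k,(1+\varepsilon)k]$ meets $\mathcal K$. So the bound holds uniformly over all $k$. By Assumption 2, for large $L$ we have $\Lambda\le\varepsilon V_n$ for all $n$ in the block and all $k\le p_n$. The first assertion follows from (8) on letting $\varepsilon\downarrow0$.

It follows that $Q_n(p_n)=o(n)$, and so $\hat\sigma^2=\{\mathbf e'\mathbf e-Q_n(p_n)\}/(n-p_n)\to1$. Finally, for $k<r$,

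$$\{RSS_n(k)-RSS_n(r)\}^{1/2}=\|(\mathbf M_n(r)-\mathbf M_n(k))\mathbf y\|\ge|\beta_r|\gamma_n^{1/2}-Q_n(r)^{1/2}.$$

The right side is of larger order than $(\log n)^{1/2}$. Thus $T_n(k)>T_n(r)$ for all large $n$ when $\lambda_n=O(\log n)$. $\square$

### Proof of Lemma 2

The data are jointly measurable in $(\beta,\xi,e_1,e_2,\dots)$, so the set of $\beta$ at which the conclusion fails is Borel. Suppose that it has positive $\mathcal H^s$-measure. By Frostman's lemma (Mattila, 1995, Theorem 8.8), it then carries a compactly supported probability measure $\nu$ that gives mass at most $Ku^s$ to every ball of radius $u$. For $s=0$ we take a point mass.

Let $\mathbb P$ be the joint law of $\beta\sim\nu$ and the data. We obtain a contradiction by proving the conclusion $\mathbb P$-almost surely. Inequalities (7) and (10) are applied conditionally on $\beta$.

Put $m=k-r$ and $\rho_0=e^{aL}$. Partition $\mathbb R^r$ into cubes of side $\rho_0^{-1/2}$. Let $C$ be the cube containing $\beta$, and let $\beta_C$ be its center. For $\rho$ in the grid $\{\rho_0e^{l\varepsilon L}:l=0,1,\dots,\lfloor2/\varepsilon\rfloor\}$, take

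$$\Lambda=\operatorname{diag}(\rho_0\mathbf I_r,\ \rho\mathbf I_m),\qquad U_0=\Lambda(\beta_C-\beta),$$

where vectors in $\mathbb R^r$ are extended by $m$ zeros. Then $q_0\le r$. Also $\delta_t=\mathbf x_t'(\tilde\beta_{t-1}-\beta)$, where

$$\tilde\beta_t=G_t^{-1}\Big(\Lambda\beta_C+\sum_{u\le t}\mathbf x_uy_u\Big).$$

As a function of the data, this ridge estimator depends on $\beta$ only through $C$.

Let $V_n^0$ be the leading $r\times r$ block of $V_n$, and put $A_n=\log\det(V_n^0/\rho_0)$. By Assumption 2 and Hadamard's inequality, almost surely for all large $L$ and all $n$ in the block,

$$0\le A_n\le r(1-a+\varepsilon)L.\tag{11}$$

*Step 1. A bound in terms of prediction error.* Let $W_n$ be the Schur complement of $V_n^0$ in $V_n$, and let $\omega_n$ be its smallest eigenvalue. For large $n$ we have $\gamma_n\le\omega_n\le n$. Given $n$ in the block, choose the largest $\rho$ in the grid with $\rho\le\varepsilon\omega_n$. It exists for large $L$.

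Since $\operatorname{diag}(0,W_n)\le V_n$ and $\rho_0\le\varepsilon\gamma_n$, we have $\Lambda\le2\varepsilon V_n$. The smallest eigenvalue of $W_n/\rho$ is at most $e^{\varepsilon L}/\varepsilon$, and the other $m-1$ are at most $mn/\rho_0$. As $\det V_n=\det V_n^0\det W_n$, (9) gives

$$H_n\le A_n+(m-1)(1-a)L+O(\varepsilon)L.$$

By the Borel–Cantelli lemma, (10) with $x=\varepsilon L$ holds for all large $L$ and every $\rho$ in the grid. Since $q_n\ge0$, it implies $R_n=O(L)$. Together with (8), it shows that for the chosen $\rho$,

$$Q_n(k)\le A_n+(m-1)(1-a)L-R_n+O(\varepsilon)L.\tag{12}$$

If $\eta(s-ar)_+=0$, the result follows from (11), (12) and $R_n\ge0$. From now on we may assume $\mathcal I=1/\eta<\infty$.

*Step 2. A lower bound for a likelihood ratio.* Fix $L$ and $\rho$. Let $P^C$ be the law of the data when the same design is used but the responses are generated by $y_t=\mathbf x_t'\tilde\beta_{t-1}+e_t$. For $\beta\in C$, the density of $P_\beta$ with respect to $P^C$ on $\sigma(\xi,y_1,\dots,y_n)$ is

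$$Z_n=\prod_{t\le n}\frac{f(y_t-\mathbf x_t'\beta)}{f(y_t-\mathbf x_t'\tilde\beta_{t-1})}.$$

When $V_n^0$ is nonsingular, let $\hat\beta_n$ be the least squares estimator in the true model, and put

$$\mathcal E_n=\{z\in\mathbb R^r:(z-\hat\beta_n)'V_n^0(z-\hat\beta_n)\le L^2\}.$$

We have $\beta\in\mathcal E_n$ exactly when $Q_n(r)\le L^2$. By Lemma 1 this holds throughout the block for all large $L$.

The eigenvalues of $V_n^0$ are at most $rn$. Hence $\mathcal E_n$ is covered by $KL^rn^{r/2}(\det V_n^0)^{-1/2}$ balls of radius $n^{-1/2}$, and

$$\nu(\mathcal E_n)\le KL^rn^{(r-s)/2}(\det V_n^0)^{-1/2}.\tag{13}$$

At most $K\rho_0^{r/2}$ cubes meet the support of $\nu$. Therefore

$$\mathbb P\big(\nu(C)\le\rho_0^{-r/2}e^{-\varepsilon L}\big)\le Ke^{-\varepsilon L}.\tag{14}$$

For each integer $0\le j\le2rL$, let $t_j$ be the first $n$ in the block with $A_n\ge j$, and let $t_j=\infty$ if there is none. This is a stopping time of the data. Consider the event

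$$\Omega_j=\big\{t_j<\infty,\ \ \beta\in\mathcal E_{t_j},\ \ Z_{t_j}\,\nu(\mathcal E_{t_j})\le\nu(C)e^{-\varepsilon L}\big\}.$$

The set $\mathcal E_{t_j}$ is a function of the data alone. A change of measure and Fubini's theorem give

$$\mathbb P(\Omega_j)=\sum_CE_{P^C}\int_C1_{\Omega_j}Z_{t_j}\,\nu(d\beta)\le\sum_C\nu(C)e^{-\varepsilon L}=e^{-\varepsilon L}.\tag{15}$$

The bounds (14) and (15) are summable over $j$, $\rho$ and $L$. Using (13), we conclude that almost surely, for all large $L$, all $\rho$, and all $j$ with $t_j<\infty$,

$$2\log Z_{t_j}\ge j-(r-s)L-O(\varepsilon)L.\tag{16}$$

*Step 3. An upper bound for the same ratio.* Put $\ell_\delta(z)=\log f(z)-\log f(z-\delta)$, so that $\log Z_n=\sum_{t\le n}\ell_{\delta_t}(e_t)$ under $P_\beta$. There is $u_0>0$ such that, for all real $u$,

$$e^{-u}-1+u\le2(1+\varepsilon)(e^{-u/2}-1)^2+u^21\{u>u_0\}.$$

Indeed, for $u\le0$ this follows from $w^2-1-2\log w\le2(w-1)^2$ for $w\ge1$. For small positive $u$ it follows by Taylor expansion, and for $u>u_0$ the left side is at most $u^2/2$.

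Substitute $u=\ell_\delta(e_1)$ and take expectations. We have $Ee^{-\ell_\delta}=1$ and

$$E(e^{-\ell_\delta/2}-1)^2=\int\big(\sqrt{f(z-\delta)}-\sqrt{f(z)}\big)^2dz\le\mathcal I\delta^2/4 .$$

By Assumption 3, $E\ell_\delta^21\{\ell_\delta>u_0\}=o(\delta^2)$ as $\delta\to0$. Thus there is $\delta_0\in(0,1]$ such that

$$E\ell_\delta\le(1+2\varepsilon)\mathcal I\delta^2/2\quad\text{and}\quad E\ell_\delta^2\le K\delta^2\qquad\text{for }|\delta|\le\delta_0.\tag{17}$$

Call $t$ *regular* if $|\delta_t|\le\delta_0$ and $h_t\le\varepsilon$. Given $\beta$, this is a predictable condition. Since $\Lambda\ge\mathbf I$, (8) and the Cauchy–Schwarz inequality give

$$h_t\le\frac{k}{1+\lambda_{\min}(V_{t-1})},\qquad\delta_t^2\le\frac{2k\{Q_{t-1}(k)+r\}}{1+\lambda_{\min}(V_{t-1})}.$$

These bounds do not involve $L$ or $\rho$, and they tend to zero by Lemma 1 and Assumption 2. As $f$ is positive and continuous, the irregular times contribute to $\log Z_n$ at most a finite random amount that does not depend on $n$, $L$ or $\rho$.

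Apply (7) to the centered sum over the regular times, with $x=\varepsilon L$ and $\alpha=\varepsilon\mathcal I/K$. By (17) and the Borel–Cantelli lemma, almost surely for all large $L$, all $\rho$ and all $n$,

$$2\log Z_n\le(1+O(\varepsilon))\,\mathcal IR_n+O(\varepsilon)L.\tag{18}$$

*Step 4. Conclusion.* For $n$ in the block, take $j=\lfloor A_n\rfloor$. Then $t_j\le n$, so $R_n\ge R_{t_j}$. From (16), (18) and $R_n\ge0$ we get, for every $\rho$ in the grid,

$$R_n\ge\eta\,\{A_n-(r-s)L\}_+-O(\varepsilon)L.$$

Insert this in (12). Since $\eta\le1$, the resulting bound is nondecreasing in $A_n$. By (11),

$$Q_n(k)\le\big\{(1-a)(r+m-1)-\eta(s-ar)_++O(\varepsilon)\big\}L .$$

Letting $\varepsilon\downarrow0$ along a sequence completes the proof. $\square$

### Proof of Lemma 3

*Step 1. The form of the design.* Assign the odd times cyclically to $k-1$ groups, and let the first $k-1$ predictors be the group indicators. Write $y_{lj}$, $e_{lj}$ and $w_{lj}$ for the response, the error and the $k$th predictor at the $j$th observation of group $l$. A bar denotes the average over the first $j$ observations of a group. Thus $y_{lj}=\beta_l+e_{lj}$, with $\beta_l=0$ for $l>r$. Define

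$$w_{l1}=0,\qquad w_{l,j+1}=\bar w_{lj}+\kappa v_{lj}.$$

Here $v_{lj}$ is the point of $\{v:\phi_j\le|v|\le\chi_j\}$ nearest to a target $u_{lj}$, the positive point being used in a tie. The target is a function of $y_{l1},\dots,y_{lj}$. The targets and the numbers $0<\phi_j\le\chi_j\le2j^{-\varepsilon/2}$ are chosen in Steps 4 and 5. Note that

$$(v_{lj}-u_{lj})^2\le\phi_j^2+u_{lj}^4/\chi_j^2.\tag{19}$$

Since $\bar w_{l,j+1}=\bar w_{lj}+\kappa v_{lj}/(j+1)$, a small constant $\kappa>0$ ensures $|w_{lj}|\le1$ for all $l,j$.

The first $k$ predictors vanish at even times, and all others vanish at odd times. For $i,l\ge0$, let predictor $k+1+l$ at time $2(i+1)$ be $(-1)^{\sum_ui_ul_u}$, where $i_u$ and $l_u$ are the binary digits of $i$ and $l$. These Walsh columns, up to index $p_n$, are orthogonal over each period of at most $2p_n$ even times. Their Gram matrix is therefore at least $(\lfloor n/2\rfloor-2p_n)\mathbf I$.

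Let $N_l$ be the size of group $l$ at time $n$, and let $J=\min_lN_l$. Then $N_l\le J+1$ and $J\sim n/\{2(k-1)\}$. Below, $\sum_{l,j}$ runs over $l\le k-1$ and $1\le j<N_l$. With $c_j=j/(j+1)$, put

$$D_1=\sum_{l,j}c_jv_{lj}(e_{l,j+1}-\bar e_{lj}),\qquad D_2=\sum_{l,j}c_jv_{lj}^2 .$$

By the updating formula for centered cross products, the residual of the $k$th column on the first $k-1$ columns has squared norm $\kappa^2D_2$ and inner product $\kappa D_1$ with $\mathbf e$. Hence

$$Q_n(k)-Q_n(k-1)=D_1^2/D_2.\tag{20}$$

Moreover, for $z\in\mathbb R^k$,

$$z'V_nz=\sum_lN_l(z_l+z_k\bar w_{lN_l})^2+\kappa^2D_2z_k^2\ \ge\ \frac{\min(J,\kappa^2D_2)}{2k}\,\|z\|^2 .$$

So Assumption 2 holds, whatever the responses, provided that

$$\frac{\sum_{j<J}\phi_j^2}{J^a\log J}\to\infty.\tag{21}$$

*Step 2. A nearly efficient correction to the mean.* For every error law, $\mathcal I$ is the supremum of $\{E\psi'(e_1)\}^2/E\psi(e_1)^2$ over compactly supported $C^1$ functions with $E\psi(e_1)^2>0$ (Huber, 1981, Chapter 4, Theorem 4.2). By smoothing, scaling and centering, we obtain $\psi$ with $\psi,\psi',\psi''$ bounded and

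$$E\psi(e_1)=0,\qquad E\psi'(e_1)=1,\qquad E\psi(e_1)^2\le\eta+\varepsilon .$$

Put

$$d^\psi_{lj}=\frac1j\sum_{u\le j}\psi(y_{lu}-\bar y_{lj}),\qquad\bar\psi_{lj}=\frac1j\sum_{u\le j}\psi(e_{lu}).$$

Taylor's formula gives $|d^\psi_{lj}|\le|\bar\psi_{lj}|+K|\bar e_{lj}|$ and

$$|d^\psi_{lj}+\bar e_{lj}-\bar\psi_{lj}|\le|\bar e_{lj}|\,\Big|\frac1j\sum_{u\le j}\psi'(e_{lu})-1\Big|+K\bar e_{lj}^2 .$$

By Assumption 1,

$$E(d^\psi_{lj})^4\le Kj^{-2},\qquad E(d^\psi_{lj}+\bar e_{lj}-\bar\psi_{lj})^2\le Kj^{-2}.\tag{22}$$

*Step 3. Evaluating the gain.* For a nonrandom $\Theta>0$, which may depend on $n$, put $z_{lj}=v_{lj}/\Theta+\bar e_{lj}$. Then

$$\frac{D_1^2}{D_2}\ge\frac{2D_1}\Theta-\frac{D_2}{\Theta^2}=\sum_{l,j}c_j(\bar e_{lj}^2-z_{lj}^2)+2\sum_{l,j}c_j(z_{lj}-\bar e_{lj})e_{l,j+1}.\tag{23}$$

Suppose that

$$\sum_{l,j}E(z_{lj}-z^*_{lj})^2=o(\log J),\tag{24}$$

where each $z^*_{lj}$ is a nonrandom choice among $\bar e_{lj}$, $\bar\psi_{lj}$ and $0$. The last sum in (23) is then a martingale sum with variance $O(\log J)$. By the Cauchy–Schwarz inequality, replacing $z_{lj}$ by $z^*_{lj}$ in the first sum changes it by $o(\log J)$ in $L^1$.

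For averages $\bar\zeta_j$ of centered i.i.d. variables with finite fourth moment, and $u\le j$,

$$0\le\operatorname{Cov}(\bar\zeta_u^2,\bar\zeta_j^2)=(u/j)^2\operatorname{Var}(\bar\zeta_u^2)\le Kj^{-2}.$$

So the sum of $c_j\bar\zeta_j^2$ over any set of indices $j\le J$ has variance $O(\log J)$. Since $\sum_j(1-c_j)/j<\infty$, it follows from (20), (23) and (24) that

$$Q_n(k)-Q_n(k-1)\ge\sum_{l,j}\Big\{\frac1j-E(z_{lj}^{*})^2\Big\}-o_P(\log n).\tag{25}$$

*Step 4. The case $s=r$, $a=0$.* Take

$$\Theta_j=\log\log(j+15),\qquad\phi_j=(\Theta_j/j)^{1/2},\qquad\chi_j=2j^{-1/4}.$$

Then (21) holds. Let $u_{lj}=\Theta_jd_{lj}$, where $d_{lj}=d^\psi_{lj}$ for $l\le r$ and $d_{lj}=-\bar y_{lj}$ for $l>r$.

Use $\Theta=\Theta_J$, with $z^*_{lj}=\bar\psi_{lj}$ for $l\le r$ and $z^*_{lj}=0$ for $l>r$. By (19) and (22),

$$\sum_{l,j}E(v_{lj}-u_{lj})^2=O(\Theta_J\log J)=o(\Theta^2\log J).$$

Also $\sum_{j\le J}(1-\Theta_j/\Theta_J)^2/j=o(\log J)$, because $\Theta_j/\Theta_J\to1$ uniformly on $J^\theta\le j\le J$ for each $\theta\in(0,1)$. These two bounds and (22) give (24).

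The sum in (25) is at least $\{k-1-r(\eta+\varepsilon)\}\log J-K$. For small $\varepsilon$ this proves (5), for every $\beta\in B$ and along the full sequence.

*Step 5. The general case.* Put $b=s/r$, $J_0=1$ and $J_i=2^{i!}$ for $i\ge1$. Define

$$F=\big\{z\ne0:\ \operatorname{dist}(z,J_i^{-b/2}\mathbb Z)\le J_i^{-1/2}\text{ for all large }i\big\}.$$

Take $S=F^r$ if $b<1$, and $S=B$ if $b=1$. For $b=0$, $F$ is the set of nonzero integers.

For $0<b<1$, $F$ contains a Cantor set in which, for large $i$, each interval of level $i-1$ contains at least $m_i=\lfloor J_i^{b/2}J_{i-1}^{-1/2}\rfloor$ intervals of level $i$. These are separated by gaps of at least $g_i=J_i^{-b/2}/2$. By Falconer (2003, Example 4.6), its dimension is at least

$$\liminf_i\frac{\log m_{i-1}}{-\log(m_ig_i)}=b .$$

The dimension of a product is at least the sum of the dimensions (Falconer, 2003, Product formula 7.2). Hence $S$ has dimension at least $s$.

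Take $\phi_j=j^{(a+\varepsilon-1)/2}$ and $\chi_j=j^{-\varepsilon/2}$, so that (21) holds. Let $[z]_i$ be the point of $J_i^{-b/2}\mathbb Z$ nearest to $z$, with ties rounded up. For $J_{i-1}\le j<J_i$, let $u_{lj}=J_i^{(a+2\varepsilon)/2}d_{lj}$, where $d_{lj}$ and $z^*_{lj}$ are given by the first applicable line of

$$(d_{lj},z^*_{lj})=\begin{cases}(0,\ \bar e_{lj}),&j<J_i^{a+4\varepsilon};\\ (-\bar y_{lj},\ 0),&l>r;\\ (d^\psi_{lj},\ \bar\psi_{lj}),&j<J_i^{b+\varepsilon};\\ ([\bar y_{lj}]_i-\bar y_{lj},\ 0),&\text{otherwise.}\end{cases}$$

Let $\beta\in S$ and $n=n_i=2(k-1)J_i$, so that every group has size $J=J_i$. Use $\Theta=J^{(a+2\varepsilon)/2}$. For the earlier indices $j<J_{i-1}$, use $z^*_{lj}=\bar e_{lj}$. They contribute at most $KJ^{1/i}/\Theta^2=o(1)$ to (24).

The last line of the display occurs only if $b<1$. In that case, for large $i$, some point of $J^{-b/2}\mathbb Z$ lies within $J^{-1/2}<J^{-b/2}/4$ of $\beta_l$. This point equals $[\bar y_{lj}]_i$ whenever $|\bar e_{lj}|\le J^{-b/2}/4$. Consequently

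$$|d_{lj}|\le|\bar e_{lj}|+J^{-1/2},\qquad|d_{lj}+\bar e_{lj}|\le J^{-1/2}+2|\bar e_{lj}|\,1\{|\bar e_{lj}|>J^{-b/2}/4\}.$$

Thus $E(d_{lj}+\bar e_{lj})^2\le K(J^{-1}+J^bj^{-2})$, which has a bounded sum over $J^{b+\varepsilon\!}\le j<J$.

Together with (22), this shows that $Ed_{lj}^4\le Kj^{-2}$ in all four cases, and that

$$\sum_l\sum_{J_{i-1}\le j<J}E(d_{lj}+\bar e_{lj}-z^*_{lj})^2=O(1).$$

Finally, by (19),

$$\frac1{\Theta^2}\sum_l\sum_{J_{i-1}\le j<J}E(v_{lj}-u_{lj})^2\le\frac{KJ^{a+\varepsilon}}{\Theta^2}+K\Theta^2J^\varepsilon\sum_{j\ge J^{a+4\varepsilon}}j^{-2}=O(J^{-\varepsilon}).$$

Hence (24) holds. The sum in (25) is at least

$$\big\{(k-1)(1-a-4\varepsilon)-r(\eta+\varepsilon)(b-a)_+\big\}\log J-K=\{\Gamma_k(s)-O(\varepsilon)\}\log J-K .$$

For small $\varepsilon$ this proves (5). $\square$

### Proof of Theorem 4

For $k>r$,

$$n\{T_n(k)-T_n(r)\}=\lambda_n(k-r)\hat\sigma^2-\{Q_n(k)-Q_n(r)\}.\tag{26}$$

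By Lemma 1, almost surely $\hat\sigma^2\to1$ and $\hat k_n\ge r$ for all large $n$.

(i) By Lemma 2, for each fixed $k$ and all $\beta$ outside an $\mathcal H^s$-null set, (26) is almost surely positive for all large $n$. This suffices if $p<\infty$. If $p=\infty$, then $c^*(s)\ge1-a$ by (6). Lemma 1 then makes (26) eventually positive simultaneously for all $k_0<k\le p_n$, for a suitable fixed $k_0$. Only finitely many $k$ remain.

(ii) Choose $k$ and $s'\in[s,r]$, with $s'>s$ if $s<r$, such that
$$\Gamma_k(s')>(k-r)\limsup_n\lambda_n/\log n.$$
Apply Lemma 3 with $s'$ and with $\Gamma$ strictly between these two numbers. The resulting set $S$ has positive $\mathcal H^s$-measure. Since $Q_n(k-1)\ge Q_n(r)$, for each $\beta\in S$ the quantity (26) is negative at $n=n_i$ with probability tending to one. Therefore $P_\beta(\hat k_{n_i}>r)\to1$. The last two assertions follow from the last two assertions of Lemma 3. $\square$

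## Reference

- ABBASI-YADKORI, Y., PÁL, D. and SZEPESVÁRI, C. (2011). Online least squares estimation with self-normalized processes: an application to bandit problems. arXiv:1102.2670.
- BARRON, A. and HENGARTNER, N. (1998). Information theory and superefficiency. *Ann. Statist.* **26** 1800-1825.
- DUBINS, L. E. and SAVAGE, L. J. (1965). A Tchebycheff-like inequality for stochastic processes. *Proc. Nat. Acad. Sci. U.S.A.* **53** 274-275.
- FALCONER, K. (2003). *Fractal geometry* (2nd ed.) Wiley, Chichester.
- HUBER, P. J. (1981). *Robust statistics*. Wiley, NY.
- KHAMARU, K., DESHPANDE, Y., LATTIMORE, T., MACKEY, L. and WAINWRIGHT, M. J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
- KUMAR, P. R. (1990). Convergence of adaptive control schemes using least-squares parameter estimates. *IEEE Trans. Automat. Control* **35** 416-424.
- LAI, T. L. and WEI, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.* **10** 154-166.
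- LATTIMORE, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proc. 36th Conference on Learning Theory*.
- LIN, L., YING, M., GHOSH, S., KHAMARU, K. and ZHANG, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.
- MATTILA, P. (1995). *Geometry of sets and measures in Euclidean spaces*. Cambridge University Press.
- NASSIRI-TOUSSI, K. and REN, W. (1994). On the convergence of least squares estimates in white noise. *IEEE Trans. Automat. Control* **39** 364-368.
- PÖTSCHER, B. M. (1989). Model selection under nonstationarity: autoregressive models and stochastic linear regression models. *Ann. Statist.* **17** 1257-1274.
- RISSANEN, J. (1986). Stochastic complexity and modeling. *Ann. Statist.* **14** 1080-1100.
- SCHWARZ, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6** 461-464.
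- STERNBY, J. (1977). On consistency for the method of least squares using martingale theory. *IEEE Trans. Automat. Control* **22** 346-352.
- WEI, C. Z. (1992). On predictive least squares principles. *Ann. Statist.* **20** 1-42.
- WHITEHOUSE, J., WU, Z. S. and RAMDAS, A. (2023). Time-uniform self-normalized concentration for vector-valued processes. arXiv:2310.09100.
- ZHAO, M. and KULASEKERA, K. B. (2006). Consistent linear model selection. *Statist. Probab. Lett.* **76** 520-530.
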